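# A Short Proof of Stationary Optimality in Total-reward MDPs with ERM and EVaR

Claude

*Autonomous unpublished manuscript*

## Abstract

Su, Grand-Clément, and Petrik showed that stationary deterministic policies maximize the Entropic Risk Measure (ERM) and the Entropic Value at Risk (EVaR) of the total reward in transient MDPs, even when rewards have mixed signs. We derive their ERM theorem from two elementary inequalities. The first extracts a policy from the lower limit of the finite-horizon exponential costs. The second bounds the error caused by truncating that policy by the tail of a series. The proof needs no spectral theory, no contraction, and no auxiliary value iteration, and it removes the hypothesis that the optimal values are finite. We also give a complete, short derivation of the EVaR theorem.

## 1 Introduction

Risk-averse objectives in Markov decision processes (MDPs) usually call for policies that depend on time or on the history. The total reward criterion (TRC) with entropic risk is an exception. Su et al. (2024) prove that in a transient MDP, the optimal ERM value, when finite, is attained by a stationary deterministic policy and uniquely solves that policy's Bellman equation (their Theorem 3.3). They deduce that stationary policies are also optimal for EVaR (their Theorem 4.2 and Corollary 4.3). These results underlie later Q-learning algorithms (Su et al., 2025).

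Two features make the ERM theorem delicate. With mixed rewards, the finite-horizon values need not be monotone in the horizon. In addition, the matrix $B$ in a policy's Bellman equation may have spectral radius above one, although the policy terminates. The original proof handles the first difficulty by running a second, monotone value iteration, showing that it tends to a fixed point, and squeezing the values between it and a third sequence. It handles the second with a Perron–Frobenius eigenvector. Altogether, it uses eight lemmas (3.5 and D.3–D.9).

Our contribution is a three-paragraph proof that uses none of these lemmas. We work directly with the lower limit of the finite-horizon costs, which exists without monotonicity, and we need only a Bellman *inequality* for it. We replace the spectral analysis with the fact that the tail of a convergent series vanishes. Both steps remain valid when some values are infinite.

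| Proof | Source of the policy | Why $B^t\to0$ when the value is finite | Infinite optimal values |
|---|---|---|---|
| Bertsekas (2019) | fixed point and policy iteration | by assumption | excluded |
| Su et al. (2024) | fixed point of an auxiliary iteration | Perron–Frobenius and Gelfand's formula | excluded |
| This paper | one lower limit | tail of a series | included |

*Table 1: Proofs of stationary optimality for exponential objectives with mixed rewards.*

Table 1 compares our argument with the two closest ones we know. Bertsekas (2019, Proposition 3) treats a more general affine model. He assumes that some policy has $B^t\to0$ and that every policy without this property has a divergent cost series. In our setting, verifying these assumptions is much of the work. Other studies of exponential utility with termination include Denardo and Rothblum (1979, 2006) and, for positive costs, Patek (2001). Baier et al. (2023) study games with non-negative rewards.

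Our tools have classical antecedents. Unrolling a Bellman inequality to bound a policy's cost goes back to Strauch (1966) and appears in Bertsekas (2019, Proposition 2). Obtaining such an inequality from a lower limit is familiar from average-cost MDPs (Sennott, 1989) and from relaxed limits in optimal control (Barles and Perthame, 1988). Using a positive value vector as a weight recalls the weighted norms of Veinott (1969). For EVaR, we keep the discretization of Hau et al. (2023) and Su et al. (2024). There we only condense the argument and prove that all the limits in it exist.

**Notation.** Random variables carry a tilde. Inequalities, limits, minima, and maxima of vectors are componentwise, and $\mathbf 1$ is the all-ones vector. Arithmetic in $[0,\infty]$ uses $0\cdot\infty=0$.

## 2 Background on transient MDPs and entropic risk

**Markov decision processes.** The model has a finite set $\mathcal S$ of ordinary states, a sink $e$, and a finite action set $\mathcal A$. The transition probabilities are $p(s,a,s')$, and the rewards $r(s,a,s')$ are arbitrary real numbers. The sink is absorbing and pays zero. The initial distribution $\mu$ on $\mathcal S$ need not have full support. The return over $t$ steps is

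$$\tilde R_t:=\sum_{k=0}^{t-1}r(\tilde s_k,\tilde a_k,\tilde s_{k+1}).$$

We write $\Pi_{\rm HR}$ for the history-dependent randomized policies. The finite set $\Pi_{\rm SD}$ of stationary deterministic policies is identified with the maps $d\colon\mathcal S\to\mathcal A$. Let $P^d_{s,s'}:=p(s,d(s),s')$ for $s,s'\in\mathcal S$. The following condition is in force throughout.

**Assumption 2.1 (Transience).** The series $\sum_{t\ge0}(P^d)^t$ is finite for every $d\in\Pi_{\rm SD}$.

In particular, $(P^d)^t\to0$, so each $d$ has a path of positive probability from every state to the sink.

**Risk measures.** For $\beta>0$, $\alpha\in(0,1)$, and $\ell:=\log(1/\alpha)$, let

$$\operatorname{ERM}_\beta[\tilde x]:=-\beta^{-1}\log\mathbb E[\exp(-\beta\tilde x)],\qquad \operatorname{EVaR}_\alpha[\tilde x]:=\sup_{\beta>0}\big(\operatorname{ERM}_\beta[\tilde x]-\ell/\beta\big);$$

see Ahmadi-Javid (2012). We set $\operatorname{ERM}_0:=\mathbb E$. By Jensen's inequality, $\operatorname{ERM}_\beta[\tilde x]$ is non-increasing in $\beta\ge0$.

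## 3 Solving the ERM Criterion

This section establishes stationary optimality for ERM. Define

$$g_t(\pi,\beta):=\operatorname{ERM}^{\pi,\mu}_\beta[\tilde R_t],\qquad g_t^\star(\beta):=\sup_{\pi\in\Pi_{\rm HR}}g_t(\pi,\beta).$$

For a fixed $\beta>0$, the value, exponential cost, and exponential value of a policy are

$$v^t_s(\pi):=\operatorname{ERM}^{\pi,s}_\beta[\tilde R_t],\qquad u^t_s(\pi):=\mathbb E^{\pi,s}[\exp(-\beta\tilde R_t)],\qquad w^t(\pi):=-u^t(\pi).$$

Their optimal versions are $u^{t,\star}:=\inf_{\pi\in\Pi_{\rm HR}}u^t(\pi)$, $w^{t,\star}:=-u^{t,\star}$, and $v^{t,\star}:=-\beta^{-1}\log u^{t,\star}$. For $g$, $v$, and $w$, the index $\infty$ denotes $\liminf_{t\to\infty}$. We state the results for $w$, to match Su et al. (2024), and prove them for the positive vectors $u$.

### 3.1 Finite Horizon

For $d\in\Pi_{\rm SD}$ and $s,s'\in\mathcal S$, put

$$B^d_{s,s'}:=p(s,d(s),s')\exp(-\beta r(s,d(s),s')),\qquad b^d_s:=p(s,d(s),e)\exp(-\beta r(s,d(s),e)).$$

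The exponential Bellman operators are $L^dw:=B^dw-b^d$ and $L^\star w:=\max_dL^dw$. Row $s$ depends only on $d(s)$, so one $d$ attains such a maximum or minimum in all rows simultaneously.

The next lemma is ordinary backward induction (Howard and Matheson, 1972). Appendix A.1 includes its proof.

**Lemma 3.1.** *We have $u^{0,\star}=\mathbf 1$ and*

$$u^{t+1,\star}=\min_{d}\big(b^d+B^du^{t,\star}\big),\qquad u^t(d)=\sum_{k<t}(B^d)^kb^d+(B^d)^t\mathbf 1.\tag{1}$$

*For each $t$, a single deterministic Markov policy attains $u^{t,\star}$ in all states.*

### 3.2 Infinite Horizon

The following theorem contains Theorem 3.3 of Su et al. (2024). Its first assertion no longer requires finite values.

**Theorem 3.2.** *For every $\beta>0$, there is a $d\in\Pi_{\rm SD}$ such that*

$$\lim_{t\to\infty}w^{t,\star}=\lim_{t\to\infty}w^t(d)=-\sum_{k\ge0}(B^d)^kb^d\;\in[-\infty,0)^{\mathcal S}.$$

*If $w^{\infty,\star}>-\infty$ in all states, then*

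$$w^{\infty,\star}=w^\infty(d)=L^dw^{\infty,\star},$$

*and $L^d$ has no other fixed point in $\mathbb R^{\mathcal S}$.*

**Corollary 3.3.** *The policy $d$ of Theorem 3.2 satisfies $v^{\infty,\star}=v^\infty(d)$. For every $\mu$, the sequence $g_t^\star(\beta)$ converges in $[-\infty,\infty)$, and*

$$g_\infty^\star(\beta)=\operatorname{ERM}_\beta^\mu\big[v^{\infty,\star}_{\tilde s_0}\big]=g_\infty(d,\beta)=\max_{\pi\in\Pi_{\rm HR}}g_\infty(\pi,\beta).$$

The proof, given in full in Appendix A.2, rests on two inequalities. Taking lower limits in (1) shows that $x:=\liminf_t u^{t,\star}$ satisfies

$$x\ge b^d+B^dx$$

for some $d$. Hence $x$ is at least $y:=\sum_k(B^d)^kb^d$. Transience makes $y$ positive, so $\mathbf 1\le cy$ for some constant $c$, and therefore

$$(B^d)^t\mathbf 1\le c\sum_{k\ge t}(B^d)^kb^d.$$

Thus the last term of (1) vanishes in the limit wherever $y$ is finite, and $d$ achieves the lower bound $y$.

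### 3.3 Algorithms

The same two inequalities justify value iteration from any non-positive vector. They also give uniqueness for the optimal Bellman operator.

**Corollary 3.4.** *For every real vector $w\le0$, we have $(L^\star)^tw\to w^{\infty,\star}$. When $w^{\infty,\star}$ is finite, it is the unique non-positive fixed point of $L^\star$ in $\mathbb R^{\mathcal S}$.*

## 4 Solving the EVaR Criterion

This section transfers the result to EVaR. Fix $\alpha\in(0,1)$. Let $h_t(\pi,\beta):=g_t(\pi,\beta)-\ell/\beta$, including for $t=\infty$. For finite $t$, define

$$J_t(\pi):=\operatorname{EVaR}^{\pi,\mu}_\alpha[\tilde R_t]=\sup_{\beta>0}h_t(\pi,\beta).$$

Given $\beta_0,\delta>0$, the grid $\mathcal B(\beta_0,\delta):=\{\beta_0,\dots,\beta_K\}$ is defined by

$$\ell/\beta_k=\ell/\beta_0-k\delta,$$

where $K$ is the first index with $\ell/\beta_K\le\delta$. This is the grid of Su et al. (2024), written as an arithmetic progression of the penalties $\ell/\beta_k$.

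**Theorem 4.1.** *The limit $J_\infty(\pi):=\lim_tJ_t(\pi)$ exists and is finite for every $\pi\in\Pi_{\rm HR}$. For every $\delta>0$, there is a $\beta_0>0$ with*

$$g^\star_\infty(0)-g^\star_\infty(\beta_0)\le\delta.\tag{2}$$

*For any such $\beta_0$, every maximizer $(\pi^\star,\beta^\star)$ of $h_\infty$ over $\Pi_{\rm SD}\times\mathcal B(\beta_0,\delta)$ satisfies*

$$J_\infty(\pi^\star)\ge\sup_{\pi\in\Pi_{\rm HR}}J_\infty(\pi)-\delta.$$

**Corollary 4.2.** *Some stationary deterministic policy maximizes $J_\infty$ over $\Pi_{\rm HR}$.*

These are Theorem 4.2 and Corollary 4.3 of Su et al. (2024). Their statement misprints the sign of $\delta$ in the condition on $\beta_0$. Condition (2) is the one used in their proof and algorithm.

The proof, in Appendix B, rounds $\beta$ down to the grid and passes to the limit at finitely many points. The optimal ERM value may be $-\infty$ at some of these points. Corollary 3.3 already covers that case.

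## 5 Conclusion and Future Work

Stationary optimality for ERM follows from one lower limit and one tail bound. Transience enters only to make the cost series positive, and the signs of the rewards play no role. Finiteness of the state space turns this positivity into the uniform bound $\mathbf 1\le cy$. Identifying countable-state models in which that bound holds is a natural next step.

## A Proofs of Section 3

### A.1 Proof of Lemma 3.1

We use induction on $t$, starting from $\tilde R_0=0$. Run a policy $\pi$ from $s$ and condition on the first action and the next state $s'$. The remaining $t$ steps have exponential cost at least $u^{t,\star}_{s'}$ if $s'\in\mathcal S$, and exactly $1$ if $s'=e$. An average over first actions is at least the minimum over them, so

$$u_s^{t+1}(\pi)\ge\min_d(b^d+B^du^{t,\star})_s.$$

A minimizing rule followed by the optimal $t$-step policy gives equality in all states. The same conditioning gives $u^{t+1}(d)=b^d+B^du^t(d)$, which unrolls to the second formula. ∎

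### A.2 Proof of Theorem 3.2

*Step 1: Lower bound.* Let $x:=\liminf_tu^{t,\star}\in[0,\infty]^{\mathcal S}$. The lower limit commutes with finite minima and is superadditive on non-negative sequences. Hence (1) gives

$$x\ge\min_d\,(b^d+B^dx).$$

Fix a minimizing $d$, and write $B:=B^d$ and $b:=b^d$. Substituting $x\ge b+Bx$ into itself gives $x\ge\sum_{k<n}B^kb$ for every $n$. Therefore,

$$\liminf_{t\to\infty}u^{t,\star}\;\ge\;y:=\sum_{k\ge0}B^kb.\tag{3}$$

*Step 2: Upper bound.* From each state $s$, the policy $d$ reaches the sink along some path of positive probability. If this path has $k+1$ transitions, it contributes a positive term to $(B^kb)_s$. Thus $y>0$, and $\mathbf 1\le cy$ for some real $c>0$. Multiplying by $B^t\ge0$ yields

$$B^t\mathbf 1\le c\sum_{k\ge t}B^kb.\tag{4}$$

If $y_s<\infty$, component $s$ of the sum in (4) is the tail of a convergent series. Then $(B^t\mathbf 1)_s\to0$, and (1) gives $u^t_s(d)\to y_s$. If $y_s=\infty$, the same limit follows from (1) alone. Since $u^{t,\star}\le u^t(d)$, inequality (3) now shows that

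$$\lim_{t\to\infty}u^{t,\star}=\lim_{t\to\infty}u^t(d)=y.$$

This is the first assertion.

*Step 3: Uniqueness.* Suppose that $w^{\infty,\star}=-y$ is finite. The series satisfies $y=b+By$, so $-y$ is a fixed point of $L^d$. By (4), $B^t\to0$. The difference $z$ of two real fixed points satisfies $z=B^tz\to0$, so $z=0$. ∎

### A.3 Proof of Corollary 3.3

By Lemma 3.1,

$$g_t^\star(\beta)=-\beta^{-1}\log(\mu^\top u^{t,\star}),\qquad g_t(d,\beta)=-\beta^{-1}\log(\mu^\top u^t(d)).$$

Both tend to $-\beta^{-1}\log(\mu^\top y)$ by Theorem 3.2. Likewise, $v^{t,\star}$ and $v^t(d)$ both tend to $-\beta^{-1}\log y$, which gives the ERM formula. Finally, $g_t(\pi,\beta)\le g_t^\star(\beta)$ for every $\pi\in\Pi_{\rm HR}$, so $d$ is optimal. ∎

### A.4 Proof of Corollary 3.4

The vectors $z^t:=-(L^\star)^tw$ are non-negative and obey the recursion in (1). Write $y^d:=\sum_k(B^d)^kb^d$. Step 1 gives $\liminf_tz^t\ge\min_dy^d$. For every $d$, induction gives

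$$z^t\le\sum_{k<t}(B^d)^kb^d+(B^d)^tz^0.$$

The tail bound of Step 2 applies to every $d$, with $c$ chosen so that $z^0\le cy^d$. It gives $\limsup_tz^t\le y^d$. Hence $z^t\to\min_dy^d$, whatever $w\le0$ is. The choice $w=-\mathbf 1$ identifies this limit as $-w^{\infty,\star}$.

If $w^{\infty,\star}$ is finite, it is a fixed point because $L^\star$ is continuous. Starting the iteration at any non-positive fixed point proves uniqueness. ∎

## B Proofs of Section 4

### B.1 Helper Lemmas

In both lemmas, $f_t$ denotes either $g_t^\star$ or $g_t(\pi,\cdot)$ for a fixed $\pi\in\Pi_{\rm HR}$. Each $f_t$ is non-increasing on $[0,\infty)$.

**Lemma B.1.** *The functions $f_t$ converge pointwise to some $f\colon[0,\infty)\to[-\infty,\infty)$ that is finite and right-continuous at $0$.*

*Proof.* Let $\tilde\tau$ be the hitting time of the sink and $r_{\max}:=\max|r|$.

*Uniform termination.* We first reprove the classical fact that termination is uniform over policies. Put $q^0:=\mathbf 1$ and $q^{t+1}:=\max_dP^dq^t$. Conditioning on the first step gives $\mathbb P^{\pi,s}[\tilde\tau>t]\le q^t_s$ for every $\pi$. The vectors $q^t$ decrease to a limit $q$, and $q=P^dq$ for some $d$. Then $q=(P^d)^kq\to0$, so $q=0$.

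Choose $N$ with $q^N\le\frac12\mathbf 1$. After any history and under any policy, the process is absorbed within $N$ further steps with probability at least $1/2$. In particular,

$$\mathbb P^{\pi,\mu}[\tilde\tau>kN]\le2^{-k}.\tag{5}$$

*Convergence at $\beta=0$.* By (5),

$$|g_{t+1}(\pi,0)-g_t(\pi,0)|\le r_{\max}2^{-\lfloor t/N\rfloor}.$$

This bound is summable and independent of $\pi$. Hence $f_t(0)$ has a finite limit in both cases.

*Convergence at $\beta>0$.* Corollary 3.3 covers $g_t^\star$. For a fixed $\pi$, split $\mathbb E^{\pi,\mu}[\exp(-\beta\tilde R_t)]$ into its parts $m_t$ on $\{\tilde\tau\le t\}$ and $n_t$ on $\{\tilde\tau>t\}$. Rewards stop at the sink, so $m_t$ is non-decreasing. The choice of $N$ gives

$$m_{t+N}-m_t\ge\tfrac12\exp(-\beta Nr_{\max})\,n_t.$$

Thus either $m_t\to\infty$ or $n_t\to0$. Since $m_N>0$, the sum $m_t+n_t$ converges in $(0,\infty]$ in either case.

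*Continuity at $0$.* Choose $\varepsilon>0$ with $\exp(\varepsilon Nr_{\max})<2$. From $|\tilde R_t|\le r_{\max}\tilde\tau$ and (5), there is an $M<\infty$ such that

$$\mathbb E^{\pi,\mu}\big[\tilde R_t^2\exp(\varepsilon|\tilde R_t|)\big]\le M\qquad\text{for all }\pi,t.$$

The inequalities $\exp(-z)\le1-z+z^2\exp(|z|)$ and $\log z\le z-1$ then give

$$g_t(\pi,0)-M\beta\le g_t(\pi,\beta)\le g_t(\pi,0),\qquad 0<\beta\le\varepsilon.$$

These bounds survive the supremum over $\pi$ and the limit in $t$. ∎

**Lemma B.2.** *The sequence $F_t:=\sup_{\beta>0}(f_t(\beta)-\ell/\beta)$ has a finite limit. Whenever $\beta_0,\delta>0$ satisfy $f(0)-f(\beta_0)\le\delta$,*

$$H\le\lim_{t\to\infty}F_t\le H+\delta,\qquad\text{where } H:=\max_{\beta\in\mathcal B(\beta_0,\delta)}\big(f(\beta)-\ell/\beta\big).$$

*Proof.* Fix such $\beta_0$ and $\delta$, and define $H_t$ like $H$ with $f_t$ in place of $f$. Rounding $\beta\ge\beta_0$ down to the grid does not decrease $f_t(\beta)$, and it increases $\ell/\beta$ by at most $\delta$. For $\beta<\beta_0$, we have $f_t(\beta)-\ell/\beta\le f_t(0)-\ell/\beta_0$. Therefore,

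$$H_t\le F_t\le\max\{H_t+\delta,\;f_t(0)-\ell/\beta_0\}.$$

The grid is finite, so $H_t\to H$. The number $H$ is finite because $f(\beta_0)$ is. Also,

$$f(0)-\ell/\beta_0\le f(\beta_0)-\ell/\beta_0+\delta\le H+\delta.$$

It follows that $H\le\liminf_tF_t\le\limsup_tF_t\le H+\delta$. By Lemma B.1, a suitable $\beta_0$ exists for every $\delta>0$, so $F_t$ converges. ∎

### B.2 Proof of Theorem 4.1

Lemma B.2 with $f_t=g_t(\pi,\cdot)$ shows that $J_\infty(\pi)$ exists and is finite. Now take $f_t=g_t^\star$. Lemma B.1 supplies a $\beta_0$ satisfying (2). For any such $\beta_0$, Corollary 3.3 gives $H=h_\infty(\pi^\star,\beta^\star)$. Every $\pi\in\Pi_{\rm HR}$ has $J_t(\pi)\le F_t$, so Lemma B.2 yields

$$J_\infty(\pi)-\delta\;\le\;H\;=\;\lim_{t\to\infty}h_t(\pi^\star,\beta^\star)\;\le\;J_\infty(\pi^\star).\qquad∎$$

### B.3 Proof of Corollary 4.2

Let $d$ maximize $J_\infty$ over the finite set $\Pi_{\rm SD}$. By Theorem 4.1, $J_\infty(d)\ge\sup_{\pi\in\Pi_{\rm HR}}J_\infty(\pi)-\delta$ for every $\delta>0$. Letting $\delta\to0$ shows that $d$ is optimal. ∎
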